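# Generalized Multisplitting Asynchronous Iteration in the Euclidean Norm: Two Processors for Contractions, Three for a Common Gradient Map

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We ask whether a small Euclidean contraction factor, depending only on the number $L$ of processors, makes the generalized multisplitting asynchronous iteration converge in every dimension and for all nonnegative diagonal weights with sum $I$. Each processor applies a fixed operator, reads the whole current vector, and has one task at a time; the operators have a common fixed point. Such a factor exists if and only if $L\le2$. When all processors apply the same gradient map, it exists if and only if $L\le3$. In the positive cases the factor $1/25$ suffices. With four processors, the Jacobi splitting can give divergence for symmetric positive definite matrices with condition number arbitrarily close to 1.

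## 1. MULTISPLITTING ASYNCHRONOUS ITERATION AND THE EUCLIDEAN NORM

Let $T_l:\mathbb R^N\to\mathbb R^N$, $l=1,\dots,L$, have a common fixed point $x^*$. The main example is $T_l(x)=M_l^{-1}(N_lx+b)$, where $A=M_l-N_l$ is a multisplitting for $Ax=b$ (see [12]). Let the *weights* $E_l$ be nonnegative, nonzero, diagonal matrices with $\sum_lE_l=I$. We study

$$x^{k+1}=(I-E_{S_k})x^k+\sum_{l\in S_k}E_lT_l\big(x^{r(k,l)}\big),\qquad E_S\equiv\sum_{l\in S}E_l. \tag{1.1}$$

The processors in $S_k$ *write* at step $k$, and $r(k,l)$ is the time at which processor $l$ read its input. These data form a *schedule* if

(a) each $S_k\subseteq\{1,\dots,L\}$ is nonempty, and each $l$ lies in infinitely many $S_k$;

(b) $0\le r(k,l)\le k$, and $l\notin S_i$ for $r(k,l)\le i<k$.

Thus a processor reads the current vector, computes, writes, and only then reads again, possibly after a pause. The delays need not be bounded. A write with $r(k,l)=k$ is called *undelayed*.

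For singletons $S_k$, iterations of this kind were introduced by Bru, Elsner, and Neumann [2]. Su [15] allowed simultaneous writes, and (1.1) is a case of his generalized multisplitting asynchronous iteration (GMAI). He proved convergence when the $T_l$ contract towards $x^*$ in a weighted maximum norm. For positive definite and monotone problems, however, the natural hypothesis is

$$\|T_l(x)-T_l(y)\|\le\beta\|x-y\|\qquad\text{for all }x,y,l, \tag{1.2}$$

where $\|\cdot\|$ is the Euclidean norm. Inner iterations make $\beta$ as small as we wish. This raises the following question.

*Is there a $\beta>0$, depending only on $L$, for which (1.2) implies convergence of (1.1)?*

For two kinds of weights the answer is known to be yes. If the $E_l$ are multiples of $I$, the usual assumption for P-regular splittings [12, 5], then $\beta<1$ suffices by convexity. If their entries are 0 or 1, then $\beta<L^{-1/2}$ suffices by El Tarazi's theorem on block maximum norms [7]. For general weights, passing to the maximum norm as in [3, 15] gives the condition $\beta<N^{-1/2}$, which depends on the dimension.

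Other results do not decide the question. The nonconvergent iterations of Chazan and Miranker [6] schedule and delay each component separately. The Euclidean analyses in [1, 4] assume random updates and a bound on the delays.

We obtain the following answer.

| Operators satisfying (1.2) | $L\le2$ | $L=3$ | $L\ge4$ |
|---|---|---|---|
| arbitrary $T_l$ | $\beta=1/25$ suffices | no $\beta>0$ suffices | no $\beta>0$ suffices |
| $T_1=\dots=T_L=I-\nabla f$ | $\beta=1/25$ suffices | $\beta=1/25$ suffices | no $\beta>0$ suffices |

The convergence statements are proved in Section 2. Section 3 gives the counterexamples, which are linear and have periodic schedules. Section 4 applies the results to inner iterations.

## 2. CONVERGENCE FOR TWO AND THREE PROCESSORS

Put $K_0=0$, and let $K_{j+1}$ be the smallest integer such that every processor writes at some step in $[K_j,K_{j+1})$.

**THEOREM 1.** *Let $T_1,\dots,T_L$ fix $x^*$ and satisfy* (1.2) *with $\beta\le1/25$. Suppose that*

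(i) *$L\le2$, or*

(ii) *$L=3$ and $T_l(x)=x-\nabla f(x)$, $l=1,2,3$, for one differentiable function $f$.*

*Then for all weights, all schedules, and all $x^0$,*

$$\|x^k-x^*\|\le\tfrac53\,(0.96)^j\,\|x^0-x^*\|\qquad\text{for }k\ge K_j .$$

Throughout this section we take $x^*=0$ and $\beta\le1/25$. We write $\|g\|_E^2=g^TEg$. The Cauchy–Schwarz inequality, applied in each component, gives

$$\Big\|\sum_{l\in S}E_lg_l\Big\|^2\le\sum_{l\in S}\|g_l\|_{E_l}^2\le\sum_{l\in S}\|g_l\|^2. \tag{2.1}$$

An interval of steps $[s,t)$ is called *$\sigma$-bounded* if $x^s,\dots,x^t$ and all inputs $x^{r(k,l)}$ used in it have norm at most $\sigma$.

The proof rests on two lemmas, which control intervals of any length in which only one or two processors write.

**LEMMA 2.** *Let $E$ be diagonal with $0\le E\le I$, and let $T$ satisfy* (1.2) *and $T(0)=0$. Let*

$$y^{i+1}=y^i+Eg^i,\qquad g^i=T(y^i)-y^i,\qquad\gamma_i=\|g^i\|_E^2 .$$

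*Then $\gamma_i$ is nonincreasing. If $\|y^i\|\le\sigma$ for $0\le i\le m$, then*

$$\|y^m-(I-E)^my^0\|\le3\beta\sigma .$$

*Proof.* Put $d^i=Eg^i$ and $h^i=T(y^{i+1})-T(y^i)$. Then $\|h^i\|\le\beta\|d^i\|$ and $g^{i+1}=g^i-(d^i-h^i)$. Hence

$$\begin{aligned}\gamma_{i+1}&\le\gamma_i-2\langle d^i,d^i-h^i\rangle+\|d^i-h^i\|^2\\&=\gamma_i-\|d^i\|^2+\|h^i\|^2\le\gamma_i-(1-\beta^2)\|d^i\|^2.\end{aligned}\tag{2.2}$$

We may assume $\sigma>0$ and $m\ge1$. For $i\le m$ we have $\gamma_i=\langle g^i,d^i\rangle\le(1+\beta)\sigma\|d^i\|$. With $c=\sigma^2(1+\beta)/(1-\beta)$, it follows that

$$0\le\gamma_{i+1}\le\gamma_i-\gamma_i^2/c .$$

So $\gamma_0\le c$, and $1/\gamma_{i+1}\ge1/\gamma_i+1/c$ as long as $\gamma_{i+1}>0$. Therefore $\gamma_i\le c/(i+1)$ for $i\le m$. Taking $j=\lfloor m/2\rfloor$ and summing (2.2), we obtain

$$\sum_{i\ge j}\|d^i\|^2\le\frac{\sigma^2}{(1-\beta)^2(j+1)}. \tag{2.3}$$

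Let $D=I-E$. Then $y^m-D^my^0=\sum_{i<m}ED^{m-1-i}T(y^i)$. Summation by parts over $i\ge j$ turns this into

$$\sum_{i<j}ED^{m-1-i}T(y^i)+(I-D^{m-j})T(y^j)+\sum_{i=j}^{m-2}(I-D^{m-1-i})h^i .$$

Since $\|ED^n\|\le1/(n+1)$, the first term has norm at most $\beta\sigma\sum_{i<j}(m-i)^{-1}\le\beta\sigma\log2$. The second has norm at most $\beta\sigma$. The third has at most $j$ summands, so by (2.3) and Cauchy–Schwarz its norm is at most $\beta\sigma/(1-\beta)$. The total is at most $3\beta\sigma$. ∎

**LEMMA 3.** *Let all $T_l$ equal $T=I-\nabla f$. If at most two processors write in the $\sigma$-bounded interval $[s,t)$, then*

$$\|x^t\|\le\|x^s\|+6\beta\sigma .$$

*Proof.* Let $V(x)=2f(x)-2f(0)$. Integrating $\nabla f=I-T$ along a segment gives

$$(1-\beta)\|d\|^2\le V(x+d)-V(x)-2\langle\nabla f(x),d\rangle\le(1+\beta)\|d\|^2. \tag{2.4}$$

Consider first a single step $k$. For $l\in S_k$ put

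$$g_l=T(x^{r(k,l)})-x^k,\qquad h_l=T(x^{r(k,l)})-T(x^k),$$

and let $\Gamma=\sum_{l\in S_k}\|g_l\|_{E_l}^2$. Then $\nabla f(x^k)=h_l-g_l$ and $x^{k+1}-x^k=\sum_{l\in S_k}E_lg_l$. By (2.1), $\|x^{k+1}-x^k\|^2\le\Gamma$, so (2.4) gives

$$V(x^{k+1})-V(x^k)\le-(1-\beta)\Gamma+2\sum_{l\in S_k}\langle h_l,E_lg_l\rangle. \tag{2.5}$$

Using $2\langle h_l,E_lg_l\rangle\le2\|h_l\|^2+\frac12\|g_l\|^2_{E_l}$, we get

$$V(x^{k+1})-V(x^k)\le-\tfrac14\|x^{k+1}-x^k\|^2+2\beta^2\sum_{l\in S_k}\|x^k-x^{r(k,l)}\|^2. \tag{2.6}$$

Next consider $m$ consecutive undelayed steps of one processor, in the notation of Lemma 2. Put $\Lambda=V(y^0)-V(y^m)$ and $d=y^m-y^0$. By (2.5), $\Lambda\ge(1-\beta)\sum_{i<m}\gamma_i$. Since $\gamma_i$ is nonincreasing,

$$|\langle g^m,d\rangle|\le\sum_{i<m}|\langle g^m,Eg^i\rangle|\le\sum_{i<m}\sqrt{\gamma_m\gamma_i}\le\frac{\Lambda}{1-\beta}.$$

The lower bound in (2.4), at $y^m$ with increment $-d$, reads $(1-\beta)\|d\|^2\le\Lambda-2\langle g^m,d\rangle$. As $(3-\beta)/(1-\beta)^2\le4$, we conclude that

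$$V(y^m)-V(y^0)\le-\tfrac14\|y^m-y^0\|^2, \tag{2.7}$$

whatever the value of $m$.

Now take any write $(k,l)$ in $[s,t)$ that is not the first write of $l$ in $[s,t)$. By (b), its *waiting interval* $[r(k,l),k)$ lies in $[s,t)$, and only the other processor writes there. The waiting intervals are pairwise disjoint. For one processor this follows from (b), and for different processors the sets $S_i$ on them are different singletons.

In each waiting interval, all steps after the first are undelayed. Group these steps into one *piece*, and let every remaining step of $[s,t)$ be a piece by itself. Let $\Sigma$ be the sum of $\|x^{k'}-x^k\|^2$ over all pieces $[k,k')$. Each waiting interval consists of at most two pieces. Each of the at most two first writes has $\|x^k-x^{r(k,l)}\|\le2\sigma$. Hence

$$\sum_{s\le k<t}\ \sum_{l\in S_k}\|x^k-x^{r(k,l)}\|^2\le2\Sigma+8\sigma^2 .$$

Adding (2.6) for the single steps and (2.7) for the grouped pieces, we find

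$$V(x^t)-V(x^s)\le-\tfrac14\Sigma+4\beta^2\Sigma+16\beta^2\sigma^2\le16\beta^2\sigma^2 .$$

By (2.4) at $x=0$, we have $(1-\beta)\|x^t\|^2\le(1+\beta)\|x^s\|^2+16\beta^2\sigma^2$. Therefore

$$\|x^t\|\le\frac{\|x^s\|+4\beta\sigma}{1-\beta}\le\|x^s\|+6\beta\sigma .\qquad∎$$

*Proof of Theorem 1.* Define

$$a_j=\|x^{K_j}\|,\qquad b_j=\max_{K_j\le k\le K_{j+1}}\|x^k\|,\qquad b_{-1}=0 .$$

Fix $j$, and put $s=K_j$, $t=K_{j+1}$, $\sigma=\max\{b_{j-1},b_j\}$. If $j\ge1$, every processor writes in $[K_{j-1},K_j)$. So by (b) the interval $[s,t)$ is $\sigma$-bounded, and this is also clear for $j=0$. We shall show that

$$b_j\le a_j+9\beta\sigma,\qquad a_{j+1}\le\tfrac13a_j+9\beta\sigma. \tag{2.8}$$

*Step 1.* For $s\le u\le v\le t$, let

$$D(u,v)=\prod_{u\le k<v}(I-E_{S_k}),\qquad\delta(u,v)=\|x^v-D(u,v)x^u\| .$$

Since $\|D(u,v)\|\le1$, the quantity $\delta$ is subadditive over adjacent intervals. By (2.1), $\delta(k,k+1)\le|S_k|^{1/2}\beta\sigma$.

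If only one processor writes in $[u,v)$, all its steps after the first are undelayed. Lemma 2 then gives $\delta(u,v)\le4\beta\sigma$.

If all processors write in $[u,v)$, the arithmetic-geometric mean inequality gives

$$0\le D(u,v)\le\prod_{l=1}^L(I-E_l)\le(1-1/L)^LI\le\tfrac8{27}I .$$

*Step 2.* At most $L-1$ processors write in $[s,t-1)$. In case (i), therefore, $\delta(s,k)\le(4+\sqrt2)\beta\sigma$ for $s\le k\le t$, and (2.8) follows.

In case (ii), Lemma 3 gives $\|x^k\|\le a_j+6\beta\sigma$ for $s\le k<t$. The last step adds at most $\sqrt3\beta\sigma$, which proves the first part of (2.8).

Let $u\ge s$ be the largest index such that all three processors write in $[u,t)$. Suppose $u<t-1$. Within $[u,t)$, one processor writes only at step $t-1$, and another writes only at step $u$. So $|S_u|\le2$, and at most one processor writes in $[u+1,t-1)$. Hence

$$\delta(u,t)\le(\sqrt2+4+\sqrt3)\beta\sigma ,$$

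and this also holds if $u=t-1$. It follows that

$$a_{j+1}\le\tfrac8{27}(a_j+6\beta\sigma)+(\sqrt2+4+\sqrt3)\beta\sigma\le\tfrac13a_j+9\beta\sigma .$$

*Step 3.* Let $c_j=\frac53(0.96)^ja_0$, and note that $9\beta\le0.36$. Suppose $a_j\le0.6c_j$ and $b_{j-1}\le c_{j-1}$, as is true for $j=0$. If $b_j\ge b_{j-1}$, then (2.8) gives $b_j\le a_j/0.64\le c_j$. Otherwise it gives $b_j\le0.6c_j+0.375c_j\le c_j$. In both cases $\sigma\le c_{j-1}$, and so

$$a_{j+1}\le0.2c_j+0.375c_j\le0.6c_{j+1}.$$

By induction, $b_j\le c_j$ for all $j$. ∎

**REMARK 1.** We have not tried to optimize the constant $1/25$. In case (i) it cannot be raised to $1/\sqrt2$. To see this, let $N=L=2$, let $e_1,e_2$ be the unit vectors, and take $E_l=e_le_l^T$ and $T_l(x)=\beta e_l(e_1+e_2)^Tx/\sqrt2$. A synchronous step multiplies $e_1+e_2$ by $\sqrt2\beta$.

## 3. DIVERGENCE WITH ONE MORE PROCESSOR

In this section $T_l(x)=Bx$ for all $l$. If $B$ is symmetric, this is a gradient map. If $B$ has zero diagonal, it is the Jacobi map of $I-B$.

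**THEOREM 4.** *Let $\beta>0$. In each of the following cases there exist $N$, a matrix $B\in\mathbb R^{N\times N}$ with $\|B\|\le\beta$, weights, and a periodic schedule with singletons $S_k$, such that* (1.1) *is unbounded for every $x^0$ outside a proper subspace.*

(i) *$L\ge3$, $B$ has zero diagonal, and all writes are undelayed.*

(ii) *$L\ge4$, $B$ is symmetric, and only one processor has delayed writes. Here $B$ may be required either to have zero diagonal or to be positive semidefinite.*

A *finite schedule* is a finite sequence of steps with singletons $S_k$ that satisfies (b). It maps $x^0$ to $Gx^0$, where the matrix $G$ is a polynomial in $B$ and the $E_l$. Finite schedules can be concatenated. It therefore suffices to find one that uses all processors and has spectral radius $\rho(G)>1$, and then to repeat it.

We need three lemmas. The first shows that one additional processor can supply the condition $\sum_lE_l=I$.

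**LEMMA 5.** *Let $E_1,\dots,E_{L_0}$ be nonnegative, nonzero, and diagonal. Assume that their sum is nonsingular, at most $I$, and different from $I$. Suppose that a finite schedule using all these processors has $\rho(G)>1$. Then for every $L>L_0$, after replacing $B$ by $\nu B$ for a suitable $\nu\in(0,1)$, the $E_l$ can be completed to $L$ weights with sum $I$ so that some finite schedule using all $L$ processors has spectral radius greater than 1. That schedule consists of copies of the given one and undelayed steps of the new processors.*

*Proof.* Give each new processor the weight

$$E=\frac{I-E_1-\dots-E_{L_0}}{L-L_0}.$$

The polynomial $\det(I-E+\nu EB)$ is nonzero at $\nu=0$. So we can choose $\nu<1$ near 1 for which it is nonzero and $\rho(G)>1$ still holds. One undelayed step of each new processor gives the nonsingular matrix $Q=(I-E+\nu EB)^{L-L_0}$.

By the Cayley–Hamilton theorem, $I=\sum_{j=1}^Nc_jQ^j$ for some constants $c_j$. Hence

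$$\operatorname{tr}G^m=\sum_{j=1}^Nc_j\operatorname{tr}(Q^jG^m).$$

The left side is unbounded in $m$, because the rational function $\sum_mz^m\operatorname{tr}G^m$ has a pole in $|z|<1$. Thus $|\operatorname{tr}(Q^jG^m)|>N$ for some $j,m\ge1$, and then $\rho(Q^jG^m)>1$. ∎

For a set $J$ of components, let $P_J$ be the coordinate projection. To *relax* $J$ means to apply $I-P_J+P_JB$.

The next lemma uses powers of one operator to approximate a nested family of projections. This device comes from the work of Paszkiewicz [14] and of Kopecká and Müller [8] on products of projections; see [9, Lemma 2.2].

**LEMMA 6.** *Let $\mathcal U,\mathcal V$ be disjoint ordered sets of components with $P_{\mathcal U}BP_{\mathcal U}=P_{\mathcal V}BP_{\mathcal V}=0$. Let $E_1$ have the entry $\tau^i$ at the $i$th element of $\mathcal U$ and zeros elsewhere, and define $E_2$ in the same way from $\mathcal V$. Then every finite product of relaxations of initial segments of $\mathcal U$ and $\mathcal V$ is the limit, as $\tau\downarrow0$, of matrices of undelayed finite schedules of processors 1 and 2.*

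*Proof.* A step of processor 1 does not change $P_{\mathcal U}Bx$. So $m$ such steps have the matrix

$$(I-E_1)^m+\big(I-(I-E_1)^m\big)B .$$

For $m=\lceil\tau^{-j-1/2}\rceil$, the number $(1-\tau^i)^m$ tends to 0 if $i\le j$ and to 1 if $i>j$. The limit therefore relaxes the first $j$ elements of $\mathcal U$. The same holds for $\mathcal V$, and we multiply the limits. ∎

Both examples use the $M\times M$ matrix

$$H=(h_{nm}),\qquad h_{nm}=\frac1{\pi(n-m-\frac12)} .$$

It is a Toeplitz matrix with symbol $ie^{i\vartheta/2}$, $0<\vartheta<2\pi$, so $\|H\|\le1$. Its entries below the diagonal are positive, and

$$\eta_M\equiv\frac1M\sum_{1\le m<n\le M}h_{nm}\ge\frac1{\pi M}\sum_{n=1}^M\log n\longrightarrow\infty. \tag{3.1}$$

This is the classical unboundedness of triangular truncation [10], which Oswald [13] used in the analysis of SOR.

For the symmetric example, fix $0<\alpha\le\frac14$. Name the components of $\mathbb R^{2M}$ as $u_1,\dots,u_M,v_1,\dots,v_M$, and put

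$$C=\alpha\begin{pmatrix}0&H\\H^T&0\end{pmatrix},\qquad A=I-C,\qquad\langle y,y'\rangle_A=y^TAy' .$$

For $0\le m\le M$, let

$$J_m=\{v_1,\dots,v_m\}\cup\{u_{m+1},\dots,u_M\}.$$

Let $\Pi_m$ change the components of $y$ in $J_m$ so that $Ay$ vanishes on $J_m$. This is an $A$-orthogonal projection. Put $W=\Pi_M\cdots\Pi_1\Pi_0$.

**LEMMA 7.** $\quad1-16/(\alpha\eta_M)^2\le\|W\|_A^2\le1$ *for $M\ge2$.*

*Proof.* The upper bound is clear. For $1\le m\le M$, let $e_m$ be the unit vector at $v_m$. Let $d_m$ be the vector supported on $J_m$ with $P_{J_m}Ad_m=e_m$.

The matrix $C_m=P_{J_m}CP_{J_m}$ involves only entries of $H$ below the diagonal, so it is entrywise nonnegative. Hence

$$d_m=\sum_{i\ge0}C_m^ie_m\ge C_me_m\ge0,\qquad\|d_m\|_A^2=e_m^Td_m\le\frac1{1-\alpha}\le2 .$$

In particular, the $u$-components of $d_1+\dots+d_M$ have sum at least $\alpha M\eta_M$. Thus

$$\|d_1+\dots+d_M\|_A^2\ge(1-\alpha)\alpha^2M\eta_M^2. \tag{3.2}$$

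Define $y_0$ by prescribing $Ay_0$. Its $u$-components are zero, and

$$e_m^TAy_0=1+e_m^TA(d_1+\dots+d_{m-1}),\qquad1\le m\le M .$$

Put $y_m=y_0-d_1-\dots-d_m$. We have $\Pi_0y_0=y_0$. Suppose $Ay_{m-1}$ vanishes on $J_{m-1}$. Since $J_m\setminus J_{m-1}=\{v_m\}$, we get $P_{J_m}Ay_{m-1}=e_m$, and so $\Pi_my_{m-1}=y_m$. By induction $Wy_0=y_M$, and Pythagoras' theorem gives

$$\|y_0\|_A^2-\|Wy_0\|_A^2=\sum_m\|d_m\|_A^2\le2M .$$

On the other hand, $\|y_0-y_M\|_A\le2\|y_0\|_A$, so (3.2) gives $\|y_0\|_A^2\ge\alpha^2M\eta_M^2/8$. Dividing proves the lower bound. ∎

*Proof of Theorem 4(i).* Write $x=(u,s,v,t)$ with $u,v\in\mathbb R^M$ and $s,t\in\mathbb R$. Let $\xi=M^{-1/2}(1,\dots,1)^T$, and define

$$B(u,s,v,t)=\beta\,(Hv,\ t,\ s\xi,\ \xi^Tu).$$

Then $\|B\|\le\beta$, and $B$ has zero diagonal. Lemma 6 applies to

$$\mathcal U=(u_M,\dots,u_1,s),\qquad\mathcal V=(v_1,\dots,v_M,t).$$

For $m=0,\dots,M-1$ in turn, relax $\{v_1,\dots,v_m\}$ and then $\{u_{m+1},\dots,u_M\}$. The component $u_n$ is last changed when $m=n-1$. In terms of the initial vector, its value is then

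$$\tilde u_n=\beta^2sM^{-1/2}\sum_{m<n}h_{nm}+\beta\sum_{m\ge n}h_{nm}v_m .$$

Next relax all of $\mathcal V$, and then all of $\mathcal U$. The whole product is

$$(u,s,v,t)\longmapsto\big(\beta^2sH\xi,\ \beta^2\xi^T\tilde u,\ \beta s\xi,\ \beta\,\xi^T\tilde u\big).$$

It has rank at most 2. Its only nonzero diagonal entry is the one at $s$, which equals $\beta^4\eta_M$. So its spectral radius is at least $\beta^4\eta_M/2$, and by (3.1) this exceeds 1 for large $M$.

By Lemma 6 and the continuity of $\rho$, for small $\tau$ an undelayed finite schedule of two processors has $\rho(G)>1$. Now apply Lemma 5 with $L_0=2$. ∎

*Proof of Theorem 4(ii).* By Lemma 7, two processors can apply $W$ to a suitable vector with almost no loss of energy. We add one component, whose delayed update by a third processor supplies more energy than is lost.

Let $\alpha=\frac14\min\{\beta,1\}$. By Lemma 7 and (3.1), we can choose $M$ so that

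$$\lambda\equiv\|W\|_A>1-\alpha^2/200. \tag{3.3}$$

*Step 1: a symmetry.* Let $Z$ be the permutation exchanging $u_n$ and $v_{M+1-n}$ for all $n$. Since $H$ is Toeplitz, $ZAZ=A$. Also $Z$ maps $J_m$ onto $J_{M-m}$, so $Z\Pi_mZ=\Pi_{M-m}$. Therefore

$$ZWZ=\Pi_0\Pi_1\cdots\Pi_M\equiv W^*,$$

which is the $A$-adjoint of $W$. It follows that $X=ZW$ is $A$-selfadjoint with $\|X\|_A=\lambda$. Replacing $Z$ by $-Z$ if necessary, which preserves these identities, we have

$$X\varphi=\lambda\varphi\qquad\text{for some }\varphi\text{ with }\|\varphi\|_A=1 .$$

The vector $Z\varphi=\lambda^{-1}W\varphi$ lies in the range of $\Pi_M$, so $\varphi$ lies in the range of $\Pi_0$. Thus $AZ\varphi$ vanishes on $J_M$ and $A\varphi$ vanishes on $J_0$. These two sets cover all components, so $\varphi^TA^2Z\varphi=0$. Hence

$$|\langle\varphi,Z\varphi\rangle_A|=|\langle\varphi,CZ\varphi\rangle_A|\le\alpha .$$

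The vector $p=\frac\alpha4(\varphi-Z\varphi)$ therefore satisfies

$$Zp=-p,\qquad\|Ap\|\le\alpha,\qquad\langle p,\varphi\rangle_A\ge\alpha/8. \tag{3.4}$$

*Step 2: the matrix and the schedule.* Write $x=(y,w)\in\mathbb R^{2M}\times\mathbb R$, and put

$$B_0=\begin{pmatrix}C&Ap\\(Ap)^T&0\end{pmatrix},\qquad B=\theta I+(1-\theta)B_0,\qquad\theta\in\{0,2\alpha\}.$$

Then $\|B_0\|\le2\alpha$ and $\|B\|\le4\alpha\le\beta$. For $\theta=0$ the matrix $B$ has zero diagonal. For $\theta=2\alpha$ it is positive semidefinite.

An undelayed step for $B$ with weight $E/(1-\theta)$ equals an undelayed step for $B_0$ with weight $E$. We may thus use Lemma 6 for $B_0$, with $\mathcal U=(u_M,\dots,u_1)$ and $\mathcal V=(v_1,\dots,v_M)$, after dividing its weights by $1-\theta$. For $\tau<\frac12$ the resulting entries are less than 1.

The first $2M$ components of $(I-B_0)x$ form the vector $A(y-wp)$. Alternately relaxing $J_m\cap\mathcal U$ and $J_m\cap\mathcal V$ for $B_0$ is therefore a block Gauss–Seidel iteration for the principal submatrix of $A$ on $J_m$. That submatrix is positive definite, so the iteration converges. Its limit fixes $w$ and applies $\Pi_m$ to $y-wp$.

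Give processor 3 weight 1 at $w$ and 0 elsewhere. Let it read, then let processors 1 and 2 approximate $\Pi_0,\dots,\Pi_M$ in turn, and then let it write. The limiting map is

$$G_1(y,w)=\big(wp+W(y-wp),\ \ \theta w+(1-\theta)\langle p,y\rangle_A\big).$$

Reversing the order of the projections gives a map $G_2$, with $W^*$ in place of $W$.

It is enough to prove $\rho(G_2G_1)>1$. Indeed, we can then fix a large number of Gauss–Seidel sweeps, and next a small $\tau$, to obtain a finite schedule of three processors with spectral radius greater than 1. Lemma 5 with $L_0=3$ then completes the construction.

*Step 3: an eigenvalue greater than 1.* Let $\hat Z(y,w)=(Zy,-w)$. From $Zp=-p$ and $ZWZ=W^*$ we get $G_2=\hat ZG_1\hat Z$. Hence $G_2G_1=(\hat ZG_1)^2$, where

$$\hat ZG_1(y,w)=\big(Xy-w(I+X)p,\ \ -\theta w-(1-\theta)\langle p,y\rangle_A\big).$$

For $z>1$ put

$$y_z=(zI-X)^{-1}(I+X)p,\qquad\psi(z)=\langle p,y_z\rangle_A .$$

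Then $(y_z,-1)$ is an eigenvector of $\hat ZG_1$ with eigenvalue $z$, provided that

$$(1-\theta)\psi(z)=z+\theta. \tag{3.5}$$

Let $\varphi_i$ be an $A$-orthonormal eigenbasis of $X$ containing $\varphi$, with eigenvalues $\lambda_i\in[-1,1]$. All terms in the following sum are nonnegative, so (3.4) gives

$$\psi(z)=\sum_i\frac{1+\lambda_i}{z-\lambda_i}\langle p,\varphi_i\rangle_A^2\ge\frac{\alpha^2}{64(z-\lambda)} .$$

By (3.3) and $\theta\le\frac12$, for $z$ close to 1 we have $(1-\theta)\psi(z)>\frac{200}{128}>z+\theta$. Also $\psi$ is continuous on $(1,\infty)$ and tends to 0 at infinity. So (3.5) has a root $z>1$, and $\rho(G_2G_1)\ge z^2>1$. ∎

**REMARK 2.** In Theorem 1(ii) it is essential that the processors use the same $f$. In the example for Theorem 4(i), processor 1 uses only the block $B'=P_{\mathcal U}BP_{\mathcal V}$. We may therefore give it the symmetric matrix $B'+B'^T$, whose norm is at most $\beta$. Processor 2 can be treated in the same way. The proof of Lemma 5 still applies if the third processor uses $T_3=0$. Thus three different linear gradient maps can give divergence for every $\beta>0$.

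**REMARK 3.** The examples have large dimension, very small positive weights, and long periods. They rule out a uniform theorem, but say nothing about typical runs. Some growth of the dimension is unavoidable, since [15, Theorem 1] gives convergence whenever $\beta\sqrt N<1$. We do not determine the smallest possible dimension.

## 4. APPLICATIONS TO INNER ITERATIONS

We now let each processor perform a fixed number $\mu$ of inner iterations, so that $T_l$ in (1.1) is replaced by its $\mu$th iterate. This is the scheme of [15, Section 3] with constant $\mu$. *Uniform convergence* will mean that the estimate of Theorem 1 holds for all weights, schedules, and starting vectors.

### 4.1. Linear Systems

For $a>0$ and $\kappa>1$, put $\omega=2/(a+\kappa a)$. If $A$ is symmetric with spectrum in $[a,\kappa a]$, its Richardson map is $T(x)=x-\omega(Ax-b)$.

**THEOREM 8.** (i) *Let $0<q<1$, and consider multisplittings with $\|M_l^{-1}N_l\|\le q$ for all $l$. If $L\le2$, convergence is uniform whenever $q^\mu\le1/25$. If $L\ge3$, then for every $\mu\ge1$ some such multisplitting diverges for suitable weights, schedule, and $x^0$.*

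(ii) *Let $\kappa>1$, and let all processors use the Richardson map above. If $L\le3$, convergence is uniform whenever $\mu\ge2\kappa$. If $L\ge4$, then for every $\mu\ge1$ the iteration diverges for suitable $a$, $A$, weights, schedule, and $x^0$.*

*Proof.* (i) Convergence follows from Theorem 1(i). For divergence, take $B$ from Theorem 4(i) with $\|B\|\le q^\mu$. Let $R$ be the $\mu\times\mu$ block cyclic shift whose nonzero blocks are $qI,\dots,qI,q^{1-\mu}B$. Then $\|R\|\le q$ and $R^\mu=\operatorname{diag}(B,\dots,B)$. Use $M_l=I$, $N_l=R$, $b=0$, and repeat the weights in each block.

(ii) Let $q=(\kappa-1)/(\kappa+1)\le e^{-2/\kappa}$. The map $T^\mu$ is affine with a symmetric linear part, so it is a gradient map. For $\mu\ge2\kappa$ its Lipschitz constant is at most $e^{-4}<1/25$, and Theorem 1 applies.

For divergence, take a positive semidefinite $B$ from Theorem 4(ii) with $\|B\|\le q^\mu$. Let $A=I-B^{1/\mu}$, $b=0$, and $a=1-q$. Then the spectrum of $A$ lies in $[a,\kappa a]=[1-q,1+q]$. Moreover $\omega=1$, so $T^\mu(x)=Bx$. ∎

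For comparison, the maximum norm argument requires $q^\mu\sqrt N<1$, that is, a number of inner iterations growing like $\log N$. Theorem 8 identifies exactly the numbers of processors for which the dependence on $N$ can be removed.

### 4.2. Nonlinear Systems

Let $F(x)=Ax+\Phi(x)-b$, where $\Phi$ is continuous, diagonal, and isotone. In [15] the matrix $A$ is an M-matrix. Here we assume instead that $A$ is symmetric with spectrum in $[a,\kappa a]$, with no condition on the signs of its entries.

**THEOREM 9.** *The iteration converges uniformly to the unique zero of $F$ in each of the following cases:*

(i) *$L\le2$, $T_l(x)=(I+\omega\Phi)^{-1}\big(x-\omega(Ax-b)\big)$, and $\mu\ge2\kappa$;*

(ii) *$L\le3$, $T_l=(I+cF)^{-1}$ for one constant $c\ge24/a$, and $\mu=1$.*

*Proof.* The map $F$ is the gradient of an $a$-strongly convex function $\Psi$, so it has a unique zero. This zero is fixed by $T_l$ in both cases.

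In (i), the map $(I+\omega\Phi)^{-1}$ is nonexpansive. So $T_l$ has Lipschitz constant at most $(\kappa-1)/(\kappa+1)$, and Theorem 1(i) applies to $T_l^\mu$ as above.

In (ii), strong monotonicity gives the Lipschitz constant $(1+ca)^{-1}\le1/25$. By Moreau's theorem [11], the function

$$f(x)=\min_y\big\{c\Psi(y)+\tfrac12\|y-x\|^2\big\}$$

is differentiable, with $\nabla f=I-(I+cF)^{-1}$. So Theorem 1 applies again. ∎

## REFERENCES

1. H. Avron, A. Druinsky, and A. Gupta, Revisiting asynchronous linear solvers: Provable convergence rate through randomization, *J. ACM* 62(6), Article 51 (2015).
2. R. Bru, L. Elsner, and M. Neumann, Models of parallel chaotic iteration methods, *Linear Algebra Appl.* 103:175–192 (1988).
3. R. Bru, V. Migallón, J. Penadés, and D. B. Szyld, Parallel, synchronous and asynchronous two-stage multisplitting methods, *Electron. Trans. Numer. Anal.* 3:24–38 (1995).
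4. E. Carson and Y. Ma, Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: A unified convergence-rate analysis, arXiv:2609.15605 (2026).
5. M. J. Castel, V. Migallón, and J. Penadés, Convergence of non-stationary parallel multisplitting methods for Hermitian positive definite matrices, *Math. Comp.* 67:209–220 (1998).
6. D. Chazan and W. Miranker, Chaotic relaxation, *Linear Algebra Appl.* 2:199–222 (1969).
7. M. N. El Tarazi, Some convergence results for asynchronous algorithms, *Numer. Math.* 39:325–340 (1982).
8. E. Kopecká and V. Müller, A product of three projections, *Studia Math.* 223:175–186 (2014).
9. E. Kopecká and A. Paszkiewicz, Strange products of projections, *Israel J. Math.* 219:271–286 (2017); arXiv:1508.05029.
10. S. Kwapień and A. Pełczyński, The main triangle projection in matrix spaces and its applications, *Studia Math.* 34:43–68 (1970).
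11. J.-J. Moreau, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France* 93:273–299 (1965).
12. D. P. O'Leary and R. E. White, Multi-splittings of matrices and parallel solution of linear systems, *SIAM J. Algebraic Discrete Methods* 6:630–640 (1985).
13. P. Oswald, On the convergence rate of SOR: A worst case estimate, *Computing* 52:245–255 (1994).
14. A. Paszkiewicz, The Amemiya–Ando conjecture falls, arXiv:1203.3354 (2012).
15. Y. Su, Generalized multisplitting asynchronous iteration, *Linear Algebra Appl.* 235:77–92 (1996).
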